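# A WEYL LAW FOR THE RANK OF THE DIRICHLET-TO-NEUMANN REMAINDER AT HIGH FREQUENCY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Principal-part neural operators evaluate the leading part of a Dirichlet-to-Neumann (DtN) map analytically and learn the rest at low rank. We determine the rank this requires for the exterior Helmholtz problem as the wavenumber $k$ grows. The result holds for every Lipschitz obstacle in every dimension $d\ge2$, with no assumption on curvature or trapping. Up to $o(k^{d-1})$, the rank is $(k/2\pi)^{d-1}$ times the measure of the rays that leave the obstacle and hit it again, at every relative tolerance between zero and one. The leading term vanishes exactly for convex obstacles, and no other local principal part removes it. The law follows from an explicit asymptotic formula for the DtN map. That formula also gives the limiting singular values of the remainder and an architecture whose learned factors do not depend on $k$.

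## 1 INTRODUCTION

The exterior DtN map of an obstacle returns the normal derivative of an outgoing wave from its boundary values. Anonymous (2026) proposed to learn DtN maps by applying a known Fourier multiplier and fitting a low-rank correction, an architecture called PPDNO. For the Laplace equation on smooth planar curves, they prove that the correction is smoothing. In their Helmholtz experiments the advantage shrinks between $k=1$ and $k=10$. They leave open higher frequencies, three dimensions and rougher boundaries.

The underlying question is whether "known principal part plus low rank" describes the DtN map beyond low frequency. The usual high-frequency tools do not answer it. A Lipschitz boundary admits no classical parametrix, and trapped rays can make the DtN map very large at some frequencies.

Our starting point is that a Cayley transform $C_k$ of the remainder is always a contraction. On data resolved with a fixed number of points per wavelength, one has exactly

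$$\Lambda_k=i\sqrt{k^2+\Delta_\Gamma}-2i\,w_kC_k(I+C_k)^{-1}w_k, \tag{1}$$

where $w_k$ is an explicit weight. We prove that $C_k$ is asymptotic to the integral operator with phase $k|x-y|$ whose amplitude is the square root of the view factor between $x$ and $y$. For a closed planar curve $\Gamma=\partial\Omega$, it follows that the remainder has numerical rank

$$\frac{k}{\pi}\big(|\Gamma|-|\partial\operatorname{conv}\Omega|\big)+o(k). \tag{2}$$

This is twice the excess of the perimeter over that of the convex hull, measured in wavelengths.

The paper makes three contributions. First, it proves the asymptotic formula for all Lipschitz obstacles, without excluding any frequencies. Second, it derives the rank law, the limiting singular values, and lower bounds for other principal parts, including arbitrary learned Fourier multipliers. Third, it shows that a low-rank model independent of $k$ is recovered by placing the low-rank factors in the amplitude of $C_k$.

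## 2 RELATED WORK

**Neural Operators for Boundary Maps.** Besides Anonymous (2026), approximation bounds have been proved for DtN maps by Kow et al. (2026) and for shape-dependent solution operators by Harbrecht & Schwab (2026). Our subject is the sharp dependence of the rank on frequency.

**High-Frequency DtN Maps.** The square-root operator in (1) is the basis of on-surface radiation conditions (Antoine et al., 2006). Baskin et al. (2016) prove sharp norm bounds for nontrapping obstacles, and Chandler-Wilde & Sadeghi (2026) bound boundary integral operators on rough sets. Bélanger-Rioux & Demanet (2015) compress DtN maps by probing. We know of no earlier leading-order formula for the exterior map of a general Lipschitz obstacle.

**Ranks of Helmholtz Interactions.** Engquist & Zhao (2018) bound the separation rank of the Green's function. Gustafsson (2024) and Brick et al. (2026) estimate free-space ranks by shadow areas and view factors. The DtN map also involves solving a boundary value problem, and hence occlusion and multiple reflection.

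**Quantized Billiard Maps.** The operator $V_k$ below is the transfer operator of Bogomolny (1992). Creagh et al. (2013) relate it to an incoming–outgoing splitting of boundary data by semiclassical approximation. This is the closest precedent for Theorem 5.1. Hassell & Zelditch (2004) show that the double-layer operator of a piecewise smooth domain quantizes its billiard map. Hassell & Ivrii (2017) find the eigenvalue distribution of the Cayley transform of the interior DtN map for smooth boundaries. Gell-Redman & Ingremeau (2017) treat the scattering matrix of a smooth strictly convex obstacle.

We also borrow the "small norm plus small rank" topology from the theory of matrix sequences (Garoni & Serra-Capizzano, 2017), the null-field equation from Waterman (1969), and the weak-type bound for triangular truncation from operator theory (Gohberg & Krein, 1970).

## 3 BACKGROUND

Throughout, $d\ge2$, $m=d-1$, and $\mathbb S$ is the unit sphere of $\mathbb R^d$. An *obstacle* is a nonempty bounded Lipschitz open set $\Omega$ whose exterior $\Omega_+=\mathbb R^d\setminus\overline\Omega$ is connected. Its boundary is $\Gamma$, with outward normal $n$.

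### 3.1 Dirichlet-to-Neumann Maps

For $k>0$ and $f\in H^1(\Gamma)$, let $u$ be the solution of

$$(\Delta+k^2)u=0\ \text{ in }\Omega_+,\qquad u|_\Gamma=f,\qquad \partial_ru-iku=o(r^{-m/2}). \tag{3}$$

Then $\Lambda_kf=\partial_nu$ belongs to $L^2(\Gamma)$, and

$$\operatorname{Im}\langle\Lambda_kf,f\rangle\ge0. \tag{4}$$

See McLean (2000, Chapters 4 and 9). The operator $-\Delta_\Gamma$ is defined by the form $\int_\Gamma|\nabla_\Gamma f|^2$ on $H^1(\Gamma)$.

### 3.2 The Exterior Billiard

Write points of $T^*\Gamma$ as $(x,\xi)$, with $\xi$ tangent at $x$, and use the measure $dx\,d\xi$. Put

$$\mathcal H=\{|\xi|<1\},\qquad \rho=\big|1-|\xi|^2\big|^{1/2}.$$

A point $(y,\xi)\in\mathcal H$ has an outgoing direction $\theta=\xi+\rho n(y)$ and an incoming direction $\xi-\rho n(y)$. Let $\mathcal D\subset\mathcal H$ be the set of points whose outgoing ray meets $\Gamma$ again. If the first hit is $x$, set $\beta(y,\xi)=(x,\theta^\top)$, where $\top$ denotes tangential projection at the base point.

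For $x,y\in\Gamma$, write $\omega=(x-y)/|x-y|$ and define

$$\phi(x,y)=\left(\frac{|n(x)\cdot\omega|\,|n(y)\cdot\omega|}{|x-y|^m}\right)^{1/2} \tag{5}$$

if the open segment from $y$ to $x$ lies in $\Omega_+$. Otherwise set $\phi=0$. Up to a constant, $\phi^2$ is the view-factor kernel of radiative transfer.

Up to null sets, $\beta$ is injective and preserves measure, and

$$|\mathcal D|=\iint\phi^2\,dx\,dy=v_m|\Gamma|-\int_{\mathbb S}|\Omega_\theta|\,d\theta . \tag{6}$$

Here $v_m$ is the volume of the unit ball of $\mathbb R^m$, and $\Omega_\theta$ is the projection of $\Omega$ onto $\theta^\perp$. These facts are proved in Lemma B.4.

## 4 PROPOSED METHOD

### 4.1 Decomposition of the DtN Map

Fix $B\ge1$. Let $\Pi$ be the spectral projection of $-\Delta_\Gamma$ onto $[0,B^2k^2]$. On a closed curve, this is Fourier truncation in arclength with $2B$ points per wavelength. With the convention $\sqrt{-t}=i\sqrt t$ for $t>0$, define

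$$P_k=i\sqrt{k^2+\Delta_\Gamma}\;\Pi,\qquad R_k=\Pi\Lambda_k\Pi-P_k. \tag{7}$$

On a curve, $P_k$ is applied by FFT. At $k=0$ its multiplier is the exterior principal part of Anonymous (2026), written in arclength.

We measure errors relative to the principal part, by setting

$$w_k=\big(1+|k^2+\Delta_\Gamma|\big)^{1/4},\qquad \widetilde R_k=w_k^{-1}R_kw_k^{-1}. \tag{8}$$

At $k=0$ this weight gives the usual $H^{1/2}\to H^{-1/2}$ norm.

For an operator $A$, let $N(A;t)$ be the least rank of an operator $M$ with $\|A-M\|\le t$. For compact $A$, this is the number of singular values greater than $t$. Thus $N(\widetilde R_k;\varepsilon)$ is the smallest rank of a correction that achieves relative error $\varepsilon$, however that correction is parameterized or trained.

By (4), $\operatorname{Im}(\widetilde R_k+i)\ge0$ on the range of $\Pi$. Hence $\|(\widetilde R_k+2i)^{-1}\|\le1$, and

$$C_k=-\widetilde R_k(\widetilde R_k+2i)^{-1}$$

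is a contraction. On this range $I+C_k$ is invertible, and

$$I+C_k=2i(\widetilde R_k+2i)^{-1},\qquad \widetilde R_k(I+C_k)=-2iC_k. \tag{9}$$

This is the precise form of (1). Operators on the range of $\Pi$ are extended by zero to $L^2(\Gamma)$.

### 4.2 Approximation of the Remainder

With $i^{m/2}=e^{i\pi m/4}$, let

$$V_kf(x)=\Big(\frac{k}{2\pi i}\Big)^{m/2}\int_\Gamma e^{ik|x-y|}\phi(x,y)f(y)\,dy. \tag{10}$$

The amplitude does not depend on $k$, so it is the natural object to separate. Given trunk functions $a_j$ and branch functions $b_j$, put

$$V_{k,r}f(x)=\Big(\frac{k}{2\pi i}\Big)^{m/2}\sum_{j=1}^ra_j(x)\int_\Gamma e^{ik|x-y|}b_j(y)f(y)\,dy. \tag{11}$$

For a polynomial $q$ with $q(0)=0$, the predicted map is

$$\widehat\Lambda_k=P_k+w_k\,q(\Pi V_{k,r}\Pi)\,w_k. \tag{12}$$

It is linear in the data. The frequency enters only through known operators.

## 5 THEORETICAL ANALYSIS

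In all statements the obstacle and $B$ are fixed, and $k\to\infty$ through all positive real values. Proofs are in Appendix C.

**Theorem 5.1 (High-frequency form of the remainder).** *For every obstacle,*

$$\|C_k-V_k\|_{\mathrm{HS}}=o(k^{m/2}). \tag{13}$$

For comparison, $\|V_k\|_{\mathrm{HS}}^2=(k/2\pi)^m|\mathcal D|$. The theorem therefore identifies the leading term of $C_k$, including its phase.

**Theorem 5.2 (Rank law).** *For every obstacle and every $0<\varepsilon<1$,*

$$N(\widetilde R_k;\varepsilon)=\Big(\frac{k}{2\pi}\Big)^m|\mathcal D|+o(k^m). \tag{14}$$

*Moreover, $|\mathcal D|=0$ if and only if $\Omega$ is convex. For the unweighted remainder and $0<\varepsilon\le\frac12$, every limit point of $(2\pi/k)^mN(k^{-1}R_k;\varepsilon)$ lies between $|\mathcal D|-c_d|\Gamma|\varepsilon^2$ and $|\mathcal D|$.*

The transition is sharp. For a nonconvex obstacle, a rank budget below (14) by any fixed factor leaves relative error at least $1-o(1)$. A budget above it by any fixed factor permits error $o(1)$.

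For a closed planar curve, (6) and Cauchy's perimeter formula give (2). In three dimensions the leading term is $\frac{k^2}{4\pi}(|\Gamma|-4\bar s)$, where $\bar s$ is the mean shadow area.

To describe the singular values above one, let $\mathcal H_j\subset\mathcal H$ consist of the reflection points of rays that come from infinity, reflect exactly $j$ times, and leave. Let $\mathcal H_\infty$ be the set on which all positive and negative iterates of $\beta$ are defined. Put

$$s_{j,l}=\csc\frac{(2l-1)\pi}{4j-2},\qquad 1\le l\le j-1.$$

**Theorem 5.3 (Limiting singular values).** *Assume that the periodic points of $\beta$ have measure zero. For every $t>1$ distinct from all $s_{j,l}$,*

$$\lim_{k\to\infty}\Big(\frac{2\pi}{k}\Big)^mN(\widetilde R_k;t)=\sum_{j\ge2}\frac{|\mathcal H_j|}{j}\,\#\{l:s_{j,l}>t\}+\frac{2}{\pi}\arcsin\Big(\frac1t\Big)|\mathcal H_\infty|. \tag{15}$$

Escaping rays thus produce clusters at universal values, and the geometry determines only their sizes.

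The hypothesis holds whenever $|\mathcal H_\infty|=0$. It also holds for all polygons and polyhedra, because unfolding confines periodic directions to countably many proper subspaces.

One may try to lower the rank by changing the principal part. For operators $Q_k$ on the range of $\Pi$, write

$$r_k(Q;\varepsilon)=N\big(w_k^{-1}(\Pi\Lambda_k\Pi-Q_k)w_k^{-1};\varepsilon\big).$$

Call $Q_k$ *local* if $\|Q_k\|=O(k)$ and $\|\chi Q_k\chi'\|_{\mathrm{HS}}=o(k^{1+m/2})$ for all continuous $\chi,\chi'$ with disjoint supports. This class contains $P_k$. It also contains the compression of any operator of norm $O(k)$ whose interaction radius tends to zero.

**Theorem 5.4 (Other principal parts).**

1. *For every local $Q_k$ and $0<\varepsilon<1$,*
$$\liminf_{k\to\infty}\,(2\pi/k)^m\,r_k(Q;\varepsilon)\ge\tfrac4{27}|\mathcal D|.$$
2. *Let $\Omega\subset\mathbb R^2$ be connected and nonconvex. There is $c>0$, depending only on $\Omega$, such that for arbitrary Fourier multipliers $Q_k$ in arclength and $0<\varepsilon<\frac14$,*
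$$\liminf_{k\to\infty}\,k^{-1}r_k(Q;\varepsilon)\ge c(1-4\varepsilon).$$

In the second statement, the multiplier may be optimized separately for each curve and each frequency. The architecture (12) avoids these obstructions because it contains the propagation phase.

**Theorem 5.5 (Frequency-independent factors).** *Let $a_1,a_2,\dots$ have dense span in $L^2(\Gamma)$, and let $\varepsilon,\delta>0$. There are $r$ and $b_1,\dots,b_r\in L^2(\Gamma)$, independent of $k$, such that*

$$\|C_k-V_{k,r}\|_{\mathrm{HS}}^2\le\delta k^m$$

*for all large $k$. Under the hypothesis of Theorem 5.3, they can be chosen together with a polynomial $q$, also independent of $k$, so that $r_k(\widehat\Lambda;\varepsilon)\le\delta k^m$ for all large $k$.*

## 6 EXAMPLES

These examples are consequences of the theorems. No numerical experiments are reported.

**Convex curves.** The multiplier $P_k$ leaves rank $o(k)$. The static multiplier $-\sqrt{-\Delta_\Gamma}$ differs from it by a number of modulus $k$ on each propagating mode. It therefore leaves rank at least $k|\Gamma|/\pi-o(k)$ at every tolerance below one.

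**An L-shaped obstacle.** Remove an $a\times b$ corner from a larger rectangle. The rank is $\frac k\pi(a+b-\sqrt{a^2+b^2})+o(k)$. A ray reflects at most twice, so all but $o(k)$ singular values of $\widetilde R_k$ cluster at $0$ and $2$.

**A cube with a smaller corner cube removed.** A ray reflects at most three times. All but $o(k^2)$ singular values cluster at $0$, $\sqrt5-1$, $2$ and $\sqrt5+1$.

## 7 CONCLUSION

At high frequency, the resolved exterior DtN map can be approximated by a local operator plus rank $o(k^{d-1})$ exactly when the obstacle is convex. Otherwise the returning rays determine the rank. Low-rank structure survives in the amplitude of the Cayley transform.

The results are leading-order statements for a fixed obstacle. They give no convergence rate, do not control $o(k^{d-1})$ exceptional singular values, and do not address the training of (12).

## A THE FREE-SPACE GREEN'S FUNCTION

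From now on $h=1/k$, and we usually omit the subscript $k$. We write $\hat z=z/|z|$.

The outgoing fundamental solution of $-\Delta-k^2$ is $k^{d-2}g(kz)$, where $g(z)=\frac i4(2\pi|z|)^{1-d/2}H^{(1)}_{d/2-1}(|z|)$. As $|z|\to\infty$,

$$\partial^\gamma g(z)=\tfrac i2(2\pi i|z|)^{-m/2}e^{i|z|}\big((i\hat z)^\gamma+O(|z|^{-1})\big). \tag{16}$$

For a unit vector $n$ and $t\ne0$, the Fourier transform of $g(\cdot+tn)$ on $n^\perp$ equals

$$\frac{e^{-\rho|t|}}{2\rho}\qquad\text{on }|\xi|>1. \tag{17}$$

For $u$ as in (3), $\psi=h\partial_nu$ and $z\notin\Gamma$, Green's representation is

$$-h^{-m}\int_\Gamma\Big[g\Big(\frac{z-y}h\Big)\psi(y)+(\nabla g)\Big(\frac{z-y}h\Big)\cdot n(y)f(y)\Big]dy=1_{\Omega_+}(z)u(z). \tag{18}$$

For smooth $a$, stationary phase gives

$$(2\pi)^{-m}\int_{\mathbb S}e^{iz\cdot\theta}a(\theta)\,d\theta=\sum_\pm(\pm2\pi i|z|)^{-m/2}e^{\pm i|z|}a(\pm\hat z)+O(|z|^{-m/2-1}). \tag{19}$$

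The left side decays rapidly when $\pm\hat z$ stay away from $\operatorname{supp}a$.

## B SYMBOL CALCULUS ON A LIPSCHITZ BOUNDARY

### B.1 Small Norm Plus Small Rank

A *family* is a collection $A=(A_h)$ of bounded operators, considered as $h\to0$. It is *bounded* if $\|A_h\|=O(1)$. Put

$$\tau=(2\pi h)^m\operatorname{Tr},\qquad \|A\|_p=\tau(|A|^p)^{1/p},\qquad \langle A,A'\rangle=\tau(A'^*A),$$

$$\nu(A;t)=\limsup_{h\to0}\,(2\pi h)^mN(A_h;t).$$

A family is *tame* if $\nu(A;t)\to0$ as $t\to\infty$. It is *null* if $\nu(A;t)=0$ for every $t>0$. We write $A\sim A'$ if $A-A'$ is null, and $A\approx A'$ if $\|A-A'\|_2\to0$. Families $A^{(j)}$ converge to $A$ *in measure* if $\nu(A^{(j)}-A;t)\to0$ for every $t>0$.

We have $(2\pi h)^mN(A;t)\le t^{-p}\|A\|_p^p$ and

$$\max\{N(A+A';s+t),\,N(AA';st)\}\le N(A;s)+N(A';t). \tag{20}$$

These inequalities give the following rules, which we use freely.

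- Families bounded in operator norm or in $\|\cdot\|_2$ are tame. Sums and products of tame families are tame.
- Multiplication by a tame family preserves null families and convergence in measure.
- A limit in measure of null families is null, and a limit of tame families is tame.
- The relation $\approx$ implies $\sim$. Conversely, a bounded null family of rank $O(k^m)$ is $\approx0$.

### B.2 Quantization

Up to a null set, split $\Gamma$ into finitely many disjoint, relatively open graph pieces. Place their parameter domains apart to obtain one map $X:O\to\Gamma$, with $O\subset\mathbb R^m$ open and bounded. Let $\mathsf j$ be its Jacobian.

Identify $L^2(\Gamma)$ with $L^2(O)$ by $f\mapsto\mathsf j^{1/2}f\circ X$. Identify $T^*\Gamma$ with $O\times\mathbb R^m$ by $\eta=DX(s)^T\xi$. Then $dx\,d\xi=ds\,d\eta$.

For $a\in L^2(T^*\Gamma)$, let $T(a)$ be the compression to $L^2(O)$ of the anti-Wick operator

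$$(2\pi h)^{-m}\int a(s,\eta)\langle\,\cdot\,,e_{s,\eta}\rangle e_{s,\eta}\,ds\,d\eta,$$

where $e_{s,\eta}$ are the normalized Gaussian coherent states. Then

$$T(a)^*=T(\bar a),\qquad \|T(a)\|\le\|a\|_\infty,\qquad \|T(a)\|_p\le\|a\|_{L^p}\quad(p=1,2). \tag{21}$$

The left quantization $\operatorname{Op}(a)=a(s,hD_s)$ on $\mathbb R^m$ satisfies $\|\operatorname{Op}(a)\|_2=\|a\|_{L^2}$. For symbols in $C_c^\infty(O\times\mathbb R^m)$, the two quantizations agree and are multiplicative up to $o(1)$, both in operator norm and in $\|\cdot\|_2$ (Zworski, 2012, Chapters 4 and 13).

By density, $T(a)\approx\operatorname{Op}(a)$ and $\langle T(a),T(a')\rangle\to\int a\bar a'$ for all $a,a'\in L^2$. If one of $a,a'$ is also bounded, and $\alpha\in L^\infty(\Gamma)$, then

$$T(a)T(a')\approx T(aa'),\qquad \alpha T(a)\approx T(\alpha a)\approx T(a)\alpha. \tag{22}$$

We use three kinds of integral operators, specified by their kernels:

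$$K[\kappa](x,y)=h^{-m}\kappa\Big(x,\frac{x-y}h\Big),$$

$$E[b](x,\theta)=(2\pi h)^{-m/2}e^{ix\cdot\theta/h}b(x,\theta),\qquad J[b](x,y)=(2\pi h)^{-m/2}e^{i|x-y|/h}b(x,y).$$

Here $E[b]$ maps $L^2(\mathbb S)$ to $L^2(\Gamma)$. Both $\|E[b]\|_2$ and $\|J[b]\|_2$ equal $\|b\|_{L^2}$, and $V=i^{-m/2}J[\phi]$. Let $\hat\kappa(x,\cdot)$ be the Fourier transform of the restriction of $\kappa(x,\cdot)$ to $T_x\Gamma$.

**Lemma B.1 (Local kernels).** *Let $A\subset\Gamma$ be Borel. Suppose that $|\kappa(x,z)|\lesssim(1+|z|)^{-m/2-1}$ for $x\in A$ and $z$ in the closed cone generated by $A-A$. Suppose also that, for almost every $x\in A$, the function $\kappa(x,\cdot)$ is continuous at almost every point of $T_x\Gamma$. Then $1_AK[\kappa]1_A\approx T(1_A\hat\kappa)$.*

*Proof.* Let $x$ lie in one graph piece. The integral of $h^{-m}(1+|x-y|/h)^{-m-2}$ over any other piece is uniformly bounded and tends to zero. Blocks between different pieces are therefore $\approx0$.

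Within one piece, put $x=X(s)$ and $y=X(s-hz)$. After multiplication by $h^m$, the kernel becomes

$$(1_A\mathsf j^{1/2})(s)\,(1_A\mathsf j^{1/2})(s-hz)\;\kappa\Big(X(s),\frac{X(s)-X(s-hz)}h\Big).$$

By Rademacher's theorem and continuity of translations, it converges locally in measure to $(1_A\mathsf j)(s)\,\kappa(X(s),DX(s)z)$. It is dominated by a square-integrable function, so the convergence holds in $L^2(ds\,dz)$. The limit is the rescaled kernel of $\operatorname{Op}(1_A\hat\kappa)$. □

**Lemma B.2 (Oscillatory kernels).** *For a bounded Borel symbol $a\in L^2$ and an amplitude $b\in L^2$,*

$$T(a)E[b]\sim E[a(x,\theta^\top)b],\qquad T(a)J[b]\sim J[a(x,\omega^\top)b],\qquad J[b]T(a)\sim J[a(y,\omega^\top)b].$$

*If $E[b]$, respectively $J[b]$, is $\approx$ a bounded family, the corresponding relations hold with $\approx$.*

*Proof.* After taking adjoints in the third relation, all three concern left multiplication of a kernel $e^{i\Phi(s,y)/h}b(s,y)$, where $\Phi$ is differentiable in $s$ almost everywhere.

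First let $a=\alpha(s)\hat\gamma(\eta)$ be smooth and compactly supported. We may replace $T(a)$ by $\operatorname{Op}(a)$. The new amplitude is

$$\alpha(s)\int\gamma(z)\,e^{i(\Phi(s-hz,y)-\Phi(s,y))/h}\,b(s-hz,y)\,dz.$$

By continuity of translations and dominated convergence, it tends in $L^2$ to $a(s,\partial_s\Phi)b$.

For general $a$, let $\lambda$ be the image of $|b|^2ds\,dy$ under $(s,y)\mapsto(s,\partial_s\Phi)$. Choose finite sums $a_j$ of such products converging to $a$ in $L^2(ds\,d\eta+d\lambda)$. The right sides then converge in $\|\cdot\|_2$, uniformly in $h$. By (21), the left sides converge in measure. They converge in $\|\cdot\|_2$ when the other factor is replaced by a bounded family. □

Put $\mathcal B=\{|\xi|\le B\}$, $L=-h^2\Delta_\Gamma$, and

$$W=h^{1/2}w_k\Pi=(h^2+|1-L|)^{1/4}\,\Pi.$$

Let $p=i\rho$ on $\mathcal H$ and $p=-\rho$ elsewhere.

**Lemma B.3 (Functions of the surface Laplacian).** *The rank of $\Pi$ is $O(k^m)$, the inverse $W^{-1}$ on its range is tame, and*

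$$\Pi\approx T(1_{\mathcal B}),\qquad W\approx T(\rho^{1/2}1_{\mathcal B}),\qquad hP\approx T(p1_{\mathcal B}). \tag{23}$$

*Proof.* Weyl's law for bounded measurable, uniformly elliptic metrics (Birman & Solomyak, 1972; Bandara et al., 2021) states that

$$\tau(1_{[0,t]}(L))\to|\{|\xi|^2\le t\}|.$$

It gives the first two assertions.

For $a\in L^2$, let $Y=(1+L)^{-1}T(a)$ and $Y'=-ih\nabla_\Gamma Y$. Then

$$\|Y\|_2^2+\|Y'\|_2^2=\langle T(a),Y\rangle,$$

so both norms are bounded. Along a subsequence of any sequence $h\to0$, there are $y,y'\in L^2$ with $\langle Y,T(b)\rangle\to\int y\bar b$ and $\langle Y',T(b)\rangle\to\int y'\bar b$ for all $b\in L^2$.

For $b\in C_c^\infty(O\times\mathbb R^m)$ we have $-ih\partial_s\operatorname{Op}(b)\approx\operatorname{Op}(\eta b)$. The measurable metric and Jacobian factors act on symbols by (22). Integration by parts in the charts therefore gives $y'=\xi y$. Testing the equation for $Y$ against the functions $(\operatorname{Op}(b)v)\circ X^{-1}\in H^1(\Gamma)$ gives $(1+|\xi|^2)y=a$.

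The energy identity now shows that $\|Y\|_2^2+\|Y'\|_2^2\to\|y\|^2+\|y'\|^2$. Hence $Y\approx T(y)$. Iteration and the Stone–Weierstrass theorem give

$$\varphi(L)T(a)\approx T(\varphi(|\xi|^2)a),\qquad \varphi\in C_c[0,\infty).$$

Together with (22), this implies $\langle\varphi(L),T(\varphi(|\xi|^2))\rangle\to\int|\varphi(|\xi|^2)|^2$. By Weyl's law, $\|\varphi(L)\|_2^2$ has the same limit. Thus $\varphi(L)\approx T(\varphi(|\xi|^2))$. Weyl's law extends this to piecewise continuous $\varphi$ of compact support, which proves (23). □

### B.3 Lines and Flat Pieces

**Lemma B.4 (Integral geometry).** *Almost every oriented line meeting $\Gamma$ crosses it transversally at finitely many points $x_1,\dots,x_{2\ell}$, alternately entering and leaving $\Omega$. Up to null sets, $\beta$ is injective and preserves measure. Identity (6) holds, and $|\mathcal D|=0$ exactly when $\Omega$ is convex.*

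*Proof.* The area formula for projection along $\theta$ reads

$$\int_\Gamma F(x)|n(x)\cdot\theta|\,dx=\int_{\theta^\perp}\sum_{x\in\Gamma\cap(z+\mathbb R\theta)}F(x)\,dz. \tag{24}$$

It shows that almost every line meets $\Gamma$ finitely often and avoids points without a transversal tangent plane.

On either hemisphere, $|n\cdot\theta|\,d\theta=d\xi$. The map $\beta$ sends $x_{2j}$ to $x_{2j+1}$ on the same line, so it is injective and preserves measure by (24). Each line meeting $\Omega$ has one last exit, so $|\mathcal H\setminus\mathcal D|=\int|\Omega_\theta|\,d\theta$. The radial projection $x\mapsto\omega$ has Jacobian $|n(x)\cdot\omega|\,|x-y|^{-m}$. This gives the other identity in (6).

If $\Omega$ is convex, no outgoing transversal ray returns. Otherwise $\overline\Omega$ is not convex, because $\Omega$ is its interior. Some segment with endpoints in $\Omega$ then meets $\Omega_+$. This persists for an open set of lines, so $|\mathcal D|>0$. □

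Call a compact set $A\subset\Gamma$ *$\epsilon$-flat* if there is a unit vector $n_A$ such that

$$|n(x)-n_A|\le\epsilon,\qquad |(x-y)\cdot n_A|\le\epsilon|x-y|\qquad(x,y\in A).$$

By the theorems of Rademacher and Egorov, $\Gamma$ is, up to a null set, a countable disjoint union of $\epsilon$-flat sets of diameter at most $\epsilon$.

## C PROOFS FOR THE THEORETICAL ANALYSIS

### C.1 Layer Potentials Near the Boundary

Choose a smooth vector field $Z$ with $Z\cdot n\ge c_0>0$ almost everywhere. For small $|t|$, the map $(x,t)\mapsto x+tZ(x)$ is bi-Lipschitz onto a neighborhood of $\Gamma$, and $t>0$ corresponds to $\Omega_+$ (Hofmann et al., 2007). We scale $Z$ to be small, as required in Lemma C.2. After decreasing $c_0$, we have $\operatorname{dist}(x\pm hZ(x),\Gamma)\ge c_0h$.

Let $\tilde g$ be smooth and equal to $g$ for $|z|\ge c_0/2$. A *shifted Green kernel* is a function

$$\kappa(x,z)=\partial^\gamma\tilde g(z\pm Z(x)),\qquad|\gamma|\le2.$$

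The direct Hilbert–Schmidt bound for $K[\kappa]$ diverges logarithmically. We avoid this loss by triangular truncation.

For mutually orthogonal projections $p_1,\dots,p_M$ and a trace-class operator $A$, the $j$th singular value of $\sum_{a>b}p_aAp_b$ is at most $c\operatorname{Tr}|A|/j$, with $c$ absolute (Gohberg & Krein, 1970; Dodds et al., 1999). Let $\mathcal T_e$ multiply a kernel by $1_{(x-y)\cdot e>0}$. Apply the bound to thin slabs perpendicular to $e$ and pass to the Hilbert–Schmidt limit. This gives

$$(2\pi h)^mN(\mathcal T_eA;t)\le c\,\|A\|_1/t. \tag{25}$$

**Lemma C.1 (Shifted layer potentials).** *Let $K=K[\kappa]$ for a shifted Green kernel $\kappa$.*

1. *$K$ is tame.*
2. *If $Y$ is tame and $T(a)Y\sim0$ for all $a\in L^2$, then $KY\sim0$.*
3. *If $a$ is bounded and supported in $1+\delta\le|\xi|\le1/\delta$ for some $\delta>0$, then $T(a)K\sim T(a\hat\kappa)$.*

*Proof.* Choose a finite smooth partition of unity $\chi_\alpha$ on $\mathbb S$ and unit vectors $e_\alpha$ with $\theta\cdot e_\alpha>0$ on $\operatorname{supp}\chi_\alpha$. Perturb the $e_\alpha$ so that $n(x)\ne\pm e_\alpha$ almost everywhere. Put

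$$c_\alpha(x,\theta)=\tfrac i2(i\theta)^\gamma e^{\pm iZ(x)\cdot\theta}\chi_\alpha(\theta).$$

By (16) and (19),

$$\kappa(x,z)=\kappa_0(x,z)+\sum_\alpha1_{z\cdot e_\alpha>0}\,(2\pi)^{-m}\int_{\mathbb S}c_\alpha(x,\theta)e^{iz\cdot\theta}d\theta, \tag{26}$$

where $|\kappa_0|\lesssim(1+|z|)^{-m/2-1}$. Indeed, the indicator keeps the contribution of $\theta=\hat z$ and removes that of $\theta=-\hat z$. Thus

$$K=K[\kappa_0]+\sum_\alpha\mathcal T_{e_\alpha}\big(E[c_\alpha]E[1]^*\big).$$

Take finitely many disjoint $\epsilon$-flat sets $A_j$ whose union $A$ omits measure at most $\epsilon$. Choose smooth $\zeta_j:\mathbb S\to[0,1]$ that vanish for $|\theta\cdot n_{A_j}|\le2\epsilon$ and equal one for $|\theta\cdot n_{A_j}|\ge3\epsilon$. Set $b=\sum_j1_{A_j}\zeta_j$ and

$$K_\epsilon=K[\kappa_0]+\sum_\alpha\mathcal T_{e_\alpha}\big(E[c_\alpha b]E[b]^*\big).$$

We have $\|1-b\|_{L^2}\lesssim\sqrt\epsilon$. By (25), $\nu(K-K_\epsilon;t)\lesssim\sqrt\epsilon/t$, so $K_\epsilon\to K$ in measure.

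Lemma B.1 applies to $\kappa_0$. It also applies to each block $A_j\times A_j$ of the sum, since the secant directions of $A_j$ avoid $\operatorname{supp}\zeta_j$. Distinct sets $A_j$ are at positive distance, so (19) applies uniformly to the other blocks. Hence

$$K_\epsilon\approx T(a_\epsilon)+J[b_\epsilon] \tag{27}$$

for some $a_\epsilon,b_\epsilon\in L^2$ independent of $h$. This proves part 1. Lemma B.2 gives $J[b_\epsilon]\sim J[b_\epsilon]T(1_{|\xi|\le1})$, which proves part 2.

For part 3, Lemma B.2 gives $T(a)J[b_\epsilon]\sim0$. It remains to compare $a_\epsilon$ with $\hat\kappa$. For $x\in A_j$, their difference is the Fourier transform of a superposition of the functions $1_{z\cdot e_\alpha>0}e^{iz\cdot\theta}$ on $T_x\Gamma$. The weights are $(2\pi)^{-m}c_\alpha(1-\zeta_j^2)$, of total mass $O(\epsilon)$.

Away from $\theta^\top$, the transform of each such function is a measure on a line, with density of modulus $(2\pi)^{m-1}|\xi-\theta^\top|^{-1}$. Since $|\theta^\top|\le1$, its total variation on the annulus is $O_\delta(1)$. Therefore

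$$\|1_Aa(a_\epsilon-\hat\kappa)\|_{L^1}=O(\epsilon).$$

By (17), $\hat\kappa$ is bounded on the annulus. Now let $\epsilon\to0$ in $T(1_Aa)K_\epsilon\sim T(1_Aaa_\epsilon)$, using (21). □

**Lemma C.2 (Estimate in a thin shell).** *Let $\Gamma_h=\{x+hZ(x):x\in\Gamma\}$. If $Z$ is scaled small enough, then for small $h$ every solution of (3) satisfies*

$$\|\psi\|_\Gamma\lesssim\|f\|_\Gamma+\|h\nabla_\Gamma f\|_\Gamma+\|u\|_{\Gamma_h}+\|h\nabla u\|_{\Gamma_h}. \tag{28}$$

*All norms are $L^2$ norms, and the constant does not depend on $h$.*

*Proof.* Let $M$ denote the right side, and let $U$ be the shell between $\Gamma$ and $\Gamma_h$. Integration along the segments $x+tZ(x)$ gives, for small $Z$,

$$\|u\|_U^2\le ch\|f\|_\Gamma^2+\tfrac12\|h\nabla u\|_U^2.$$

Green's identity gives $\|h\nabla u\|_U^2\le\|u\|_U^2+ch(M^2+\|\psi\|_\Gamma^2)$. Hence

$$\|u\|_U^2+\|h\nabla u\|_U^2\lesssim h(M^2+\|\psi\|_\Gamma^2).$$

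The Rellich field

$$2h^2\operatorname{Re}\big((Z\cdot\nabla\bar u)\nabla u\big)+Z\big(|u|^2-|h\nabla u|^2\big)$$

has divergence $O(|u|^2+|h\nabla u|^2)$. The divergence theorem applies because the Cauchy data lie in $H^1\times L^2$; see the density result in Moiola & Spence (2014, Appendix A). On $\Gamma$, the normal component of the field is at least

$$\tfrac{c_0}2|\psi|^2-c\,|h\nabla_\Gamma f|^2.$$

Thus $\|\psi\|_\Gamma^2\lesssim M^2+h\|\psi\|_\Gamma^2$, which proves (28). □

### C.2 Relations Between Cauchy Data

A *Cauchy pair* consists of families $F=\Pi F$ and $\Psi=h\Lambda_kF$. It is *tame* if both families are tame.

Call a bounded real Borel function $b$ on $\Gamma\times\mathbb S$ *transported* if, on almost every oriented line,

$$b(x_{2j},\theta)=b(x_{2j+1},\theta)\quad(1\le j<\ell),\qquad b(x_{2\ell},\theta)=0.$$

No condition is imposed at the first entry point $x_1$.

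**Lemma C.3 (Evanescent and propagating relations).** *Let $(F,\Psi)$ be a tame Cauchy pair. For bounded $a$ of bounded support that vanishes on $\{|\xi|\le1\}$,*

$$T(a)\Psi+T(\rho a)F\sim0. \tag{29}$$

*For every transported $b$,*

$$E[b]^*\Psi+iE[(n\cdot\theta)b]^*F\sim0. \tag{30}$$

*Proof.* Evaluate (18) at $x-hZ(x)\in\Omega$. With $\kappa(x,z)=\tilde g(z-Z(x))$, this gives

$$K[\kappa]\Psi+\sum_jK[\partial_{z_j}\kappa]\,n_jF=0.$$

By (17), on $|\xi|>1$ we have

$$\hat\kappa=\frac{e^{-i\xi\cdot Z-\rho Z\cdot n}}{2\rho},\qquad \sum_jn_j\widehat{\partial_{z_j}\kappa}=\rho\hat\kappa.$$

If $a$ is supported away from $|\xi|=1$, multiply by $T(a/\hat\kappa)$ and use Lemma C.1 and (22). This proves (29) for such $a$. The general case follows by density.

Next take a real $\sigma\in C_c^\infty(\Omega\times\mathbb S)$ and define

$$b_\sigma(y,\theta)=\int_0^\infty\sigma(y+r\theta,\theta)\,dr.$$

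Use polar coordinates about $y\in\Gamma$. The radius is bounded below on the support of $\sigma$, so (16) and (19) give, uniformly in $y$ and $\theta$,

$$h^{-m}\int g\Big(\frac{z-y}h\Big)\sigma(z,\theta)e^{-iz\cdot\theta/h}dz=\frac i2e^{-iy\cdot\theta/h}\big(b_\sigma(y,\theta)+O(h)\big).$$

The antipodal stationary point carries the factor $e^{2ir/h}$ and contributes $O(h)$ after integration by parts in $r$. With $\nabla g$ in place of $g$, the leading term is multiplied by $i\theta$. Integrating (18) against $\sigma e^{-iz\cdot\theta/h}$ therefore proves (30) for $b_\sigma$.

Relation (30) is preserved under $L^2$ limits in $b$. It remains to show that every transported $b$ lies in the closed span of the $b_\sigma$.

Let $v\in L^2(\Gamma\times\mathbb S)$ be orthogonal to all $b_\sigma$. On each line put $v_j=v(x_j,\theta)/|n(x_j)\cdot\theta|$. By (24), $\sum_j|v_j|$ is integrable over lines, and

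$$\iint\sigma(z,\theta)\sum_{x_j\text{ before }z}v_j\;dz\,d\theta=0\qquad\text{for all }\sigma.$$

The inner sum thus vanishes for almost every $(z,\theta)\in\Omega\times\mathbb S$. On almost every line this says that $v_1=0$ and $v_{2j}+v_{2j+1}=0$ for $j<\ell$. By (24), $v$ is orthogonal to every transported function. □

The next lemma takes the place of a resolvent estimate.

**Lemma C.4 (Control of the full Neumann trace).** *If $(F,\Psi)$ is a Cauchy pair and $F$ and $\Pi\Psi$ are tame, then $\Psi$ is tame.*

*Proof.* Suppose not. There are $\delta>0$ and $h_j\to0$ such that $\Psi_{h_j}$ has at least $\delta h_j^{-m}$ singular values greater than $j$. Choose $Y_{h_j}$ of norm at most $1/j$ so that $\Psi_{h_j}Y_{h_j}$ is a partial isometry of at least that rank. Set $Y_h=0$ for other $h$.

Then $(F',\Psi')=(FY,\Psi Y)$ is a tame Cauchy pair. The families $F'$ and $\Pi\Psi'$ are null, but $\Psi'$ is not. By (23), (29) and density, $T(a)\Psi'\sim0$ for every $a\in L^2$.

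Formula (18) expresses $u$ and $h\nabla u$ on $\Gamma_h$ through shifted Green kernels. By Lemma C.1, the corresponding families for $(F',\Psi')$ are null. So is $h\nabla_\Gamma F'$, since $\|h\nabla_\Gamma\Pi\|\le B$. Estimate (28) and the min–max principle now show that $\Psi'$ is null, a contradiction. □

### C.3 Identification of the Cayley Transform

*Proof of Theorem 5.1.* Put $F=W^{-1}(\Pi+C)$ and $\Psi=h\Lambda_kF$. Since $hR=W\widetilde RW$, identity (9) gives

$$\Pi\Psi=hPF-2iWC,\qquad WF=\Pi+C. \tag{31}$$

By Lemmas B.3 and C.4, the pair is tame.

*Step 1: evanescent frequencies.* Let $a$ be bounded and supported in $\mathcal B\setminus\mathcal H$. Equations (23), (29) and (31) give $T(a\rho^{1/2})C\sim0$. By density, $T(1_{\mathcal B\setminus\mathcal H})C$ is null. It is bounded and has rank $O(k^m)$, so it is $\approx0$.

For bounded $a$ supported in $\mathcal H$, equations (23) and (31) instead give

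$$\begin{aligned}T(a)\Psi-iT(\rho a)F&\sim-2i\,T(\rho^{1/2}a)\,C,\\ T(a)\Psi+iT(\rho a)F&\sim2i\,T(\rho^{1/2}a).\end{aligned} \tag{32}$$

*Step 2: localization.* A *box* is a pair $(A,\zeta)$, with $A\subset\Gamma$ compact and $\zeta\in C^\infty(\mathbb S;[0,1])$, satisfying two conditions:

- $n(x)\cdot\theta$ has one sign and is bounded away from zero on $A\times\operatorname{supp}\zeta$;
- $\operatorname{supp}\zeta$ avoids the closed cone generated by $A-A$.

The box is *outgoing* if the sign is positive, and *incoming* otherwise. It *carries* $S\subset\mathcal H$ if $S$ lies over $A$ and $\zeta=1$ on the outgoing, respectively incoming, directions of $S$.

Write $E_A=E[1_A\zeta]$. The kernel of $E_AE_A^*$ decays rapidly in $|x-y|/h$. By Schur's test, $E_A$ is a bounded family. Lemma B.1 and $d\theta=d\xi/\rho$ show that $E_AE_A^*$ has symbol $1_A\zeta^2/\rho$. If the box carries $S$, the bounded family

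$$U_S=T(\rho^{1/2}1_S)E_A$$

therefore satisfies $U_SU_S^*\approx T(1_S)$.

Let $b_S$ be the indicator of the corresponding directions of $S$ in $\Gamma\times\mathbb S$. By Lemma B.2 and (32),

$$E[b_S]^*\Psi+iE[(n\cdot\theta)b_S]^*F\sim\begin{cases}2iU_S^*&\text{for an outgoing box},\\-2iU_S^*C&\text{for an incoming box}.\end{cases}$$

*Step 3: rays from infinity.* Using flat pieces and small spherical caps, partition $\mathcal H\setminus\beta\mathcal D$, up to a null set, into countably many sets $S$ carried by incoming boxes. Each $b_S$ is supported at first entry points, so it is transported. By (30), $U_S^*C\sim0$. Multiplication by $U_S$ gives $T(1_S)C\sim0$, and hence $T(1_S)C\approx0$.

*Step 4: returning rays.* Partition $\mathcal D$, up to a null set, into countably many sets $S$ with the following properties. An outgoing box $(A',\zeta)$ carries $S$, and an incoming box $(A,\zeta)$ carries $\beta S$. The sets $A,A'$ are disjoint, and $\zeta(\omega)=1$ and $\zeta(-\omega)=0$ on $A\times A'$.

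Such a partition exists because almost every exterior chord is transversal at both ends. Its endpoints lie in arbitrarily small, arbitrarily flat pieces from a countable collection, and $\zeta$ can be chosen from a countable collection of cap functions.

The function $b_S+b_{\beta S}$ is transported. Hence $U_{\beta S}^*C\sim U_S^*$, and

$$T(1_{\beta S})C\sim U_{\beta S}U_S^*.$$

Both sides are bounded. By (22) and (23), left multiplication by $\Pi$ changes neither side modulo $\approx$. The relation therefore holds with $\approx$.

By (19),

$$E_AE_{A'}^*\approx i^{-m/2}J\big[1_A(x)1_{A'}(y)|x-y|^{-m/2}\big].$$

Apply Lemma B.2 on each side. This multiplies the amplitude by

$$|n(x)\cdot\omega|^{1/2}\,|n(y)\cdot\omega|^{1/2}\,1_{\beta S}(x,\omega^\top)\,1_S(y,\omega^\top).$$

A line with direction in $\operatorname{supp}\zeta$ meets $A$ at most once. So if $(y,\omega^\top)\in S$, then $x$ is the first hit of its outgoing ray. It follows that

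$$T(1_{\beta S})C\approx V_S:=i^{-m/2}J[1_S(y,\omega^\top)\phi].$$

*Step 5: summation.* We have $C=\Pi C\approx T(1_{\mathcal B})C$. For Borel $S\subset\mathcal B$ we have $\|T(1_S)C\|_2\le|S|^{1/2}$, and for $S\subset\mathcal D$ we have $\|V_S\|_2=|S|^{1/2}$. The tails of both partitions are thus uniformly small. Summing Steps 1, 3 and 4 gives $C\approx V$. □

**Lemma C.5 (Shift relations).** *For bounded $a\in L^2$,*

$$T(a)C\approx CT(1_{\mathcal D}\,a\circ\beta),\qquad CT(a)\approx T(1_{\beta\mathcal D}\,a\circ\beta^{-1})C, \tag{33}$$

$$C^*C\approx T(1_{\mathcal D}),\qquad CC^*\approx T(1_{\beta\mathcal D}). \tag{34}$$

*Proof.* Theorem 5.1 and Lemma B.2 give (33), and also $CT(1_{\mathcal D})\approx C$. Since $C$ is a contraction,

$$\|C^*C\|_2^2\le\|C\|_2^2\to|\mathcal D|.$$

Both $\langle C^*C,T(1_{\mathcal D})\rangle$ and $\|T(1_{\mathcal D})\|_2^2$ tend to $|\mathcal D|$. Expanding $\|C^*C-T(1_{\mathcal D})\|_2^2$ proves the first relation in (34). The second is proved in the same way. □

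### C.4 Rank and Singular Values

*Proof of Theorem 5.2.* By (34), $(C^*C)^2\approx C^*C$. Also $\tau(C^*C)\to|\mathcal D|$, and the dimension is $O(k^m)$. Hence

$$(2\pi h)^mN(C;\delta)\to|\mathcal D|\qquad(0<\delta<1).$$

Let $v\neq0$ lie in the span of the right singular vectors of $C$ with singular values above $\varepsilon$. By (9),

$$\|\widetilde R(I+C)v\|=2\|Cv\|>2\varepsilon\|v\|\ge\varepsilon\|(I+C)v\|.$$

On the span of those with singular values at most $\delta$,

$$\|\widetilde R(I+C)v\|\le\frac{2\delta}{1-\delta}\|(I+C)v\|.$$

Since $I+C$ is invertible, the min–max principle yields

$$N(C;\varepsilon)\le N(\widetilde R;\varepsilon)\le N\Big(C;\frac{\varepsilon}{2+\varepsilon}\Big).$$

This proves (14). The convexity statement is in Lemma B.4.

For the unweighted statement, recall that $hR=W\widetilde RW$ with $W$ bounded. This gives the upper bound. By (20),

$$N(\widetilde R;\tfrac12)\le N(hR;\varepsilon)+2N\big(W^{-1};(2\varepsilon)^{-1/2}\big).$$

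The last term counts only eigenvalues of $L$ within $4\varepsilon^2$ of one. Weyl's law gives the lower bound. □

*Proof of Theorem 5.3.* Regard $\beta$ as a partially defined map of $\mathcal B$. Orbits that are infinite in only one direction fill a null set, since the iterates of their endpoint set are disjoint and have equal measure. Almost every orbit is therefore a finite chain or a copy of $\mathbb Z$.

Let $\mathsf S_z$ be the shift on $\ell^2$ of the orbit of $z$. It sends $\delta_y$ to $\delta_{\beta y}$, and to zero if $y\notin\mathcal D$. We claim that, for every word $q$ in two letters,

$$\tau\big(q(C,C^*)\big)\to\int_{\mathcal B}\langle q(\mathsf S_z,\mathsf S_z^*)\delta_z,\delta_z\rangle\,dz. \tag{35}$$

The empty word is $\Pi$. Abbreviate $Y=q(C,C^*)$, and note that $\tau(Y)=\langle Y,\Pi\rangle$.

By Lemma C.5,

$$C^*T(a)C\approx T(1_{\mathcal D}\,a\circ\beta),\qquad CT(a)C^*\approx T(1_{\beta\mathcal D}\,a\circ\beta^{-1}).$$

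If the two letters occur equally often, these rules reduce $Y$ to $T(1_S)$ for some set $S$. The shifts obey the same rules with multiplication operators, so (35) holds.

Suppose instead that the letter counts differ by $j\ne0$. The right side of (35) is zero. Since periodic points are null, $\mathcal B$ has, up to a null set, a countable partition into sets $S$ with $S\cap\beta^{-j}S=\emptyset$. For each of them, (22) and (33) give

$$\tau(T(1_S)Y)=\tau\big(T(1_S)YT(1_S)\big)+o(1)\to0.$$

The tails are controlled by (21) with $p=1$. This proves (35).

Now consider the bounded Hermitian family

$$H_t=4C^*C-t^2(I+C)^*(I+C)=(I+C)^*(\widetilde R^*\widetilde R-t^2)(I+C).$$

By Sylvester's law, it has exactly $N(\widetilde R;t)$ positive eigenvalues. By (35), its eigenvalue distribution converges weakly to the mixture of the spectral measures of the same expression in $\mathsf S_z$.

Chains with $j$ points have total weight $|\mathcal H_j|/j$. On such a chain, the positive eigenvalues count the singular values of $2\mathsf S(I+\mathsf S)^{-1}$ above $t$. Up to signs, the nonzero block of this matrix is twice the triangular matrix of ones of order $j-1$. The inverse of that triangular matrix is the first-difference matrix, with singular values $2\sin\frac{(2l-1)\pi}{4j-2}$. The nonzero singular values of $2\mathsf S(I+\mathsf S)^{-1}$ are therefore the $s_{j,l}$.

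On a copy of $\mathbb Z$, Fourier series turn the expression into multiplication by $4-4t^2\cos^2(\vartheta/2)$. This is positive on the fraction $\frac2\pi\arcsin(1/t)$ of the circle.

For $t$ distinct from all $s_{j,l}$, the limiting measure has no atom at zero. This proves (15). □

### C.5 Other Principal Parts

*Proof of Theorem 5.4.* Put $D=W^{-1}h(Q-P)W^{-1}$ and $M=\widetilde R-D$. Then $r_k(Q;\varepsilon)=N(M;\varepsilon)$.

*Local principal parts.* The family $D$ is tame. We first show that

$$T(1_S)DT(1_{S'})\sim0$$

whenever $S,S'\subset\mathcal H$ lie over disjoint Borel subsets of $\Gamma$. By approximation, assume that they lie over disjoint compact sets and that $\rho$ is bounded below on them. Equations (22) and (23) give $T(1_S)W^{-1}\sim T(\rho^{-1/2}1_S)\chi$ for a continuous cutoff $\chi$ equal to one under $S$. The same holds on the right. The claim follows from the locality of $Q$ and $P$.

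For a Borel set $A\subset\Gamma$, let $S$ consist of the points $z\in\beta\mathcal D$ over $A$ whose neighbors lie over $\Gamma\setminus A$. The neighbors of $z$ are $\beta^{-1}z$ and, if defined, $\beta z$. Let $S'$ be the set of these neighbors, and put

$$Y=(\Pi+C)(\Pi-C^*)T(1_S).$$

Lemma C.5 gives $Y\approx(C-C^*)T(1_S)$ and $Y\approx T(1_{S'})Y$. Thus $\nu(Y;t)=0$ for $t>2$, and $T(1_S)DY\sim0$. By (9),

$$T(1_S)MY\sim-2i\,T(1_S)(C-CC^*)T(1_S)\approx2i\,T(1_S).$$

The family $T(1_S)$ is asymptotically a projection of normalized rank $|S|$. For $\varepsilon<1$, inequality (20) now gives

$$\liminf\,(2\pi h)^mN(M;\varepsilon)\ge|S|.$$

Partition $\Gamma$ into finitely many small cells, and place each cell in $A$ independently with probability $1/3$. A point $z\in\beta\mathcal D$ whose neighbors are not over its own cell belongs to $S$ with probability at least $\frac13(\frac23)^2=\frac4{27}$. As the cells shrink, such points exhaust $\beta\mathcal D$ in measure. This proves part 1.

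*Fourier multipliers.* Parameterize $\Gamma$ counterclockwise by arclength, as $X(s)$. Let

$$G=\{(s,t):\phi(X(s),X(t))>0\}.$$

It has positive measure. We claim that it is not invariant, modulo null sets, under all translations $(s,t)\mapsto(s+a,t+a)$.

Otherwise its indicator depends only on $s-t$. For some $\alpha\ne0$ modulo $|\Gamma|$, the chord $v(t)=X(t+\alpha)-X(t)$ is then exterior and transversal for almost every $t$. Hence

$$\det(v,v')=v\cdot n(X(t+\alpha))-v\cdot n(X(t))<0$$

almost everywhere, and $v$ has negative winding number about zero. But this winding number is $+1$. To see this, write the two endpoints as $\Phi(z_1(t))$ and $\Phi(z_2(t))$, where $\Phi$ is a Riemann map extended to the closed disc. The nonvanishing homotopy $(\Phi(rz_1)-\Phi(rz_2))/r$ joins $v$ to $\Phi'(0)(z_1-z_2)$, which winds once. This proves the claim.

Choose $a$ so that $G$ minus its translate has positive measure. Let $S\subset\mathcal D$ be the set of departure points of the chords in this difference, so $|S|>0$. Use a superscript $a$ for conjugation by the translation. The kernels of $V^a$ and $V_S$ have disjoint supports, and $CT(1_S)\approx V_S$ by Lemma B.2. Therefore

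$$\langle C-C^a,CT(1_S)\rangle\to|S|.$$

Since $D$ is a Fourier multiplier, $\widetilde R-\widetilde R^a=M-M^a$. The resolvent identity, (9) and (20) give

$$N(C-C^a;4\varepsilon)\le2N(M;\varepsilon).$$

Split the singular value decomposition of $C-C^a$ at $4\varepsilon$. We have $\|C-C^a\|\le2$, $\|CT(1_S)\|\le1$ and $\|CT(1_S)\|_1\le|S|$. Hence

$$|S|+o(1)\le4\varepsilon|S|+8\pi h\,N(M;\varepsilon).$$

Part 2 follows with $c=|S|/(8\pi)$. □

### C.6 Frequency-Independent Approximation

*Proof of Theorem 5.5.* Let $\phi_r(\cdot,y)=\sum_{j\le r}a_jb_j(y)$ be the orthogonal projection of $\phi(\cdot,y)$ onto the span of $a_1,\dots,a_r$. By Theorem 5.1,

$$\lim_{h\to0}\|C-V_{k,r}\|_2=\|\phi-\phi_r\|_{L^2}.$$

The right side tends to zero as $r\to\infty$. This proves the first assertion. It also shows that $q(\Pi V_{k,r}\Pi)\to q(C)$ in measure for every polynomial $q$.

Now assume that periodic points are null. The right side of (15) tends to zero as $t\to\infty$, so $\widetilde R$ is tame. By (9), $(I+C)^{-1}$ is tame too. For $0<s<1$,

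$$\widetilde R+2iC(I+sC)^{-1}=2i(1-s)\,C^2\big[(I+sC)^{-1}(I+C)\big](I+C)^{-2}.$$

The bracket equals $I+(1-s)(I+sC)^{-1}C$ and has norm at most two. The right side therefore tends to zero in measure as $s\to1$.

For fixed $s$, the Neumann series of $-2iC(I+sC)^{-1}$ converges in operator norm, uniformly in $h$. Choose first $s$, then a truncation $q$ of this series, and finally $r$. Inequality (20) gives

$$N\big(\widetilde R-q(\Pi V_{k,r}\Pi);\varepsilon\big)\le\delta k^m$$

for all large $k$. □
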